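# Influence Maximization at Community Level with Bounded Thresholds: A Cube-Root Approximation for Threshold Two and Matching Conditional Hardness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Influence Maximization at the Community level (IMC) asks for $k$ seeds that maximize the expected benefit of $r$ disjoint communities, each of which pays only when enough of its members become active. We study the Independent Cascade model with thresholds at most a constant $d$ and budget $k\ge d$. For $d=2$, Nguyen, Zhou and Thai gave an $O(r^{1/2})$-approximation. We give a randomized polynomial-time $O(r^{\alpha_d})$-approximation, where $\alpha_2=1/3$, $\alpha_3=2/5$ and $\alpha_d\le 1/(1+\sqrt{2/d})$. Assuming the randomized Satisfiability Hypothesis, we prove that the exponents $1/3$ and $2/5$ are optimal among ratios depending only on $r$, and that the optimal exponent is $1-\Theta(1/\sqrt d)$ as $d$ grows. Its exact value for $d\ge4$ remains open.**

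***Index Terms*—Influence Maximization; Approximation Algorithms; Hardness of Approximation; Submodular Functions**

## I. Introduction

The Influence Maximization problem of Kempe, Kleinberg and Tardos [2] counts the individual users reached by a cascade. In elections or in the adoption of collaborative products, however, a group yields a benefit only after several of its members are convinced. Nguyen, Zhou and Thai [1] modeled this by the IMC problem, whose objective is not submodular.

For thresholds at most $d$, they obtained the ratios $O(r/k)$ and $O(k^{d-1})$. The better of the two is $O(r^{1-1/d})$, which for $d=2$ is their main guarantee $O(r^{1/2})$. They described this guarantee as tight. Their lower bound is only $r^{o(1)}$, however, and it assumes the Exponential Time Hypothesis (ETH), which has since been refuted (see [3]). We use instead the randomized Satisfiability Hypothesis (rSH) [3], [4], which excludes a constant-power saving in the exponent for 3SAT and remains open.

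For $d\ge2$, define

$$D_s=1+\sum_{i=1}^{s}\frac{d}{d-i},\qquad \alpha_d=\max_{1\le s<d}\frac{s}{D_s},\qquad \beta_d=\max\frac{s}{1+\sum_{j=1}^s \frac{q_j}{q_j-1}}.$$

The last maximum is over all $s\ge1$ and integers $q_1,\dots,q_s\ge2$ with sum $d$. For the Independent Cascade model, thresholds at most a constant $d$, and $k\ge d$, our contributions are as follows.

- We show that, under rSH, no polynomial-time algorithm has ratio $O(r^{\beta_d-\epsilon})$ for any $\epsilon>0$ (Theorem 1). The hard networks may have superpolynomially many nodes in $r$, so this bound concerns ratios expressed in $r$ alone.
- We show that the benefit can be replaced, at a constant-factor loss, by a sum of products of $d$ submodular functions. We then give a peeling algorithm for such sums (Theorem 2).
- We obtain a randomized $O(r^{\alpha_d})$-approximation for arbitrary edge probabilities, benefits and community sizes (Theorem 3). Its exponent matches the lower bound for $d=2$ and $d=3$.

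TABLE I: Exponent of $r$ in the approximation ratio

| $d$ | 2 | 3 | 4 | 5 | 6 | large $d$ |
|---|---|---|---|---|---|---|
| Algorithms of [1] | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 | $1-1/d$ |
| Our algorithm, $\alpha_d$ | **1/3** | **2/5** | 6/13 | 24/47 | 20/37 | $\le1-(\sqrt2-o(1))/\sqrt d$ |
| Hardness under rSH, $\beta_d$ | **1/3** | **2/5** | 3/7 | 4/9 | 1/2 | $\ge1-(2+o(1))/\sqrt d$ |

**Related work.** Zhu et al. [5] studied groups activated by a fixed fraction of their members, and Pham et al. [6] studied a minimum-cost version. We know of no earlier improvement to the worst-case ratios of [1]. The lower bound of [1] comes from Manurangsi's hardness result for Densest $k$-Subgraph [7]. The version of that result under the Satisfiability Hypothesis (see [3, Sec. 5]) gives a factor $2^{(\log r)^{1-\epsilon}}$ for IMC, which is still subpolynomial.

The closest work to our lower bound is that of Dinur and Manurangsi [8] on 2-CSPs. Like the birthday repetition of [9], it uses assignments to random pieces of a formula. We borrow that construction, and the idea of counting walks whose endpoints disagree. IMC requires a different agreement lemma, since a seed set may contain many assignments to one piece and agreement is tested only where several pieces intersect. We prove this lemma in full, using the branching argument behind the sunflower lemma [10]. Our sampling of communities resembles randomized graph products [11].

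On the algorithmic side, guessing a node and restricting to its neighborhood is familiar from Label Cover [12] and Densest $k$-Subgraph [13]. The ratios there, including the cube root in [12], depend on the number of nodes. We also use color-coding [14] and the Harris and van den Berg–Kesten inequalities [15], [16]. Correlation inequalities were applied to cascades earlier in [17]. Direct seeding and enumeration, two of our subroutines, adapt the MAF and BT algorithms of [1].

**Organization.** Section II defines the problem and proves the lower bound. Section III estimates the benefit by a sum of products, and Section IV gives algorithms for such sums. Section V assembles the algorithm for IMC, and Section VI concludes.

## II. Models and Problem Definition

### A. Propagation Model and Problem Definition

A network is a directed graph $G=(V,E,w)$ with $n$ nodes. In a *sample graph*, each edge $e$ is live independently with probability $w_e$. Under the Independent Cascade model, a seed set $S$ activates the nodes reachable from it along live edges, including $S$ itself.

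We are given disjoint communities $C_1,\dots,C_r\subseteq V$, thresholds $1\le h_i\le|C_i|$ and benefits $b_i>0$. Community $C_i$ is *influenced* if at least $h_i$ of its members are active. Put $b=\sum_i b_i$ and

$$c(S)=\sum_i b_i\Pr[S\text{ influences }C_i].$$

**Definition 1.** *($\mathrm{IMC}_d$) Given such an instance with all $h_i\le d$, and a budget $d\le k\le n$, maximize $c(S)$ subject to $|S|\le k$.*

Let $S^*$ be an optimal solution and $\mathrm{OPT}=c(S^*)$. A $\rho$-approximation returns $S$ with $c(S)\ge\mathrm{OPT}/\rho$. Throughout, $d\ge2$ is fixed, and hidden constants and polynomial degrees may depend on it.

### B. Inapproximability

We use rSH in its formula-size form [3]: for every $\delta>0$, no bounded-error randomized algorithm decides 3SAT on $M$ clauses in time $2^{O(M^{1-\delta})}$.

**Theorem 1.** *Assume rSH. For fixed $d\ge2$ and $\epsilon>0$, no randomized polynomial-time algorithm gives an $O(r^{\beta_d-\epsilon})$-approximation to $\mathrm{IMC}_d$ with probability at least $2/3$. This holds even if all edge weights and benefits are 1 and every community has size and threshold $d$.*

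The proof occupies the rest of this section. We start from Dinur's PCP theorem [18], as stated in [8, Thm. 6]. For some constants $\gamma,\Delta>0$, it maps a 3CNF formula with $M$ clauses, in polynomial time, to a 3CNF formula $\psi$ with $m\le M\,\mathrm{polylog}\,M$ clauses. Each variable of $\psi$ occurs in at most $\Delta$ clauses. If the input is satisfiable, so is $\psi$ (the YES case). Otherwise every assignment violates at least $\gamma m$ clauses of $\psi$ (the NO case).

Let $X$ be the variable set of $\psi$, so $|X|\le3m$. We may assume that $m$ is sufficiently large.

Fix a multiple $a$ of $(d-1)!$ with $a>\max(1,1/\epsilon)$, and a power of two $\ell\ge2a+2$. Set

$$L=d\ell,\qquad K=m^a,\qquad t=\lceil m^{1/(10L)}\rceil,\qquad p=1/\lfloor m^{1/(40L^2)}\rfloor .$$

In this section, hidden constants may also depend on $a,\ell,\gamma,\Delta$.

There are $d$ *roles*, and each role has its own $K$ *indices*. Each index $x$ receives a *view* $T_x\subseteq X$, which contains each variable with probability $p$. All these choices are independent. A *group* is a set $A$ of at most $L$ indices. Its view is $T_A=\bigcap_{x\in A}T_x$, with $T_\emptyset=X$.

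**Lemma 1.** *With probability $1-o(1)$, both of the following hold.*

*(a) $|T_x|\le6pm$ for every index $x$.*

*(b) For all pairwise disjoint groups $A_1,\dots,A_t$ and all pairwise disjoint sets $Y_1,\dots,Y_t$ of at most three variables each, some $Y_j$ is contained in some $T_{A_i}$.*

*Proof.* Since $pm=m^{\Omega(1)}$, part (a) follows from a Chernoff bound and a union bound over the $dK$ indices.

For (b), fix the groups and the sets. The $t^2$ events $Y_j\subseteq T_{A_i}$ are independent, and each has probability at least $p^{3L}$. All of them fail with probability at most $\exp(-t^2p^{3L})\le\exp(-t\,m^{1/(40L)})$. There are only $m^{O(t)}$ choices of groups and sets. □

From now on, fix views satisfying Lemma 1. Call an index $x$ a *pivot* of $Z\subseteq X$ if some group $A\ni x$ satisfies

$$T_A\cap Z=\emptyset\quad\text{and}\quad|T_{A\setminus\{x\}}\cap Z|\ge t .$$

**Lemma 2.**

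*(i) The views of any $t$ pairwise disjoint groups leave fewer than $t$ variables uncovered. Fewer than $3\Delta t$ clauses fail to have all their variables inside one of these views.*

*(ii) If $Y\subseteq X$ and $|Y|\ge2t^2$, then some set of at most $tL$ indices meets every group $A$ with $|T_A\cap Y|<t$.*

*(iii) Every $Z\subseteq X$ has at most $L(tL)^L=O(m^{1/10})$ pivots.*

*Proof.* (i) Apply Lemma 1(b) to single variables and to the variable sets of clauses. Among any $3\Delta t$ clauses, one can greedily pick $t$ with disjoint variable sets.

(ii) The groups in question are nonempty. If $t$ of them were pairwise disjoint, their views would leave more than $t^2$ variables of $Y$ uncovered, contrary to (i). The union of a maximal disjoint family of them is therefore the required set.

(iii) We build a tree of groups with root $\emptyset$. A node $H$ with $|T_H\cap Z|<t$ is a leaf. At any other node $H$, consider the family

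$$\{A\setminus H:\ A\supseteq H\text{ is a group and }T_A\cap Z=\emptyset\}.$$

Its members are nonempty and their views miss $T_H\cap Z$. By (i), no $t$ of them are pairwise disjoint. The union $R_H$ of a maximal disjoint subfamily thus has at most $tL$ indices and meets every member. The children of $H$ are the groups $H\cup\{x\}$ for $x\in R_H$. The tree has depth at most $L$, and hence at most $L(tL)^L$ edges.

Let $x$ be a pivot, witnessed by $A$. Starting at the root, we can descend through subsets of $A$ until we reach a node $H\subseteq A$ with $|T_H\cap Z|<t$. Then $x\in H$, since otherwise $T_H\supseteq T_{A\setminus\{x\}}$. So every pivot is the index added along some edge of the tree. □

### C. An Agreement Lemma

A *label* is a pair $u=(x_u,\phi_u)$, where $x_u$ is an index and $\phi_u:T_{x_u}\to\{0,1\}$ satisfies every clause whose variables all lie in $T_{x_u}$. The role of $u$ is that of $x_u$.

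Fix $q_1,\dots,q_s$ attaining $\beta_d$, and partition the roles into *teams* of these sizes. A *cell* of a team is a group $\sigma$ consisting of one index from each of the team's roles. A *token* is a pair $(\sigma,z)$ with $z:T_\sigma\to\{0,1\}$. Label $u$ *holds* this token if $x_u\in\sigma$ and $\phi_u$ restricts to $z$.

**Lemma 3.** *In the NO case, let $S$ be any set of at most $dK$ labels. For any two distinct roles in a team of size $q$, at most $dmK^{q-1}$ tokens are held by labels in $S$ of both roles.*

*Proof.* Suppose otherwise. Form a multigraph on $S$ with one edge for each such token, joining one holder from each of the two roles. It has more than $|S|mK^{q-2}$ edges. Repeatedly deleting vertices of degree at most $mK^{q-2}$ leaves a nonempty multigraph with all degrees above $mK^{q-2}$. We work in this multigraph.

For an edge $e$ at $u$, let $N(u,e)$ be the cell of $e$ with $x_u$ removed. A label holds at most one token per cell, so the edges at $u$ have distinct cells. At most $K^{q-2}$ cells contain two given distinct indices. Hence, for a uniformly random edge $e$ at $u$,

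$$\Pr[x\in N(u,e)]\le1/m\quad\text{for every index }x. \tag{1}$$

Let $Z(u,u')$ be the set of variables on which $\phi_u$ and $\phi_{u'}$ are both defined and differ. Two edges $e=uu'$ and $f=uu''$ *clash at $u$* if the set

$$Y(u;e,f)=T_{N(u,e)}\cap T_{N(u,f)}\cap Z(u',u'')$$

has at least $2t^2$ elements. A walk $u_0,e_1,u_1,\dots,e_j,u_j$ is *clashing* if $e_i$ and $e_{i+1}$ clash at $u_i$ for all $0<i<j$. Let $P_j$ be the probability that a stationary simple random walk with $j$ edges is clashing. We derive incompatible bounds on $P_\ell$.

*Step 1: among any $t$ edges at $u$ with pairwise disjoint groups $N(u,e)$, two clash.*

Each such edge $e=uu'$ gives a partial assignment, the restriction of $\phi_{u'}$ to $T_{N(u,e)}$. If no two edges clash, fewer than $t^4$ variables receive conflicting values. Choose a total assignment that agrees with all the partial assignments outside those variables. By Lemma 2(i), it violates fewer than $3\Delta t+\Delta t^4<\gamma m$ clauses. This is impossible in the NO case.

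*Step 2: $P_\ell=\Omega(m^{-1/10})$.*

Given its middle vertex $u$, a stationary walk with $2j$ edges consists of two independent walks with $j$ edges leaving $u$. Let $\pi(u)$ be the probability that one such half is clashing, so that $\mathbb E\,\pi(u)=P_j$.

If $\pi(u)>0$, draw $t$ independent halves, each conditioned to be clashing. By Step 1, some two of their first edges clash or have intersecting groups $N(u,\cdot)$. By symmetry, a given pair does so with probability at least $1/t^2$. Without the conditioning, two first edges have intersecting groups with probability at most $d/m$, by (1). Therefore

$$P_{2j}\ge \frac{\mathbb E\,\pi(u)^2}{t^2}-\frac dm\ge \frac{P_j^2}{t^2}-\frac dm .$$

We have $P_1=1$ and $(2t^2)^\ell=O(m^{1/10})$. Induction now gives $P_j\ge(2t^2)^{-(j-1)}$ for every power of two $j\le\ell$, which proves Step 2.

*Step 3: $P_\ell=O(m^{-9/10})$.*

Consider the random walk with $\ell$ edges, and write $u_i=(x_i,\phi_i)$. Let $A$ be the union of the cells of its edges, which is a group. Consecutive labels agree on $T_A$, so $T_A\cap Z(u_0,u_\ell)=\emptyset$.

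Fix $0<i<\ell$ and condition on $u_i,e_i,e_{i+1}$. Suppose these edges clash at $u_i$, and put $Y=Y(u_i;e_i,e_{i+1})$. The rest of the walk consists of two random walks leaving $u_{i-1}$ and $u_{i+1}$. Let $H$ be the union of the groups $N(u,e)$ over their steps, where $u$ is the vertex being left. By (1), each index lies in $H$ with probability at most $\ell/m$. By Lemma 2(ii), we have $|T_H\cap Y|\ge t$ except with probability $tL\ell/m$.

The group $A'=H\cup N(u_i,e_i)\cup N(u_i,e_{i+1})$ contains $A\setminus\{x_i\}$. It also contains the entire cell of $e_j$ for every $j\notin\{i,i+1\}$. Every $y\in T_H\cap Y$ lies in $T_{A'}$, so

$$\phi_0(y)=\phi_{i-1}(y)\ne\phi_{i+1}(y)=\phi_\ell(y).$$

Thus $T_H\cap Y\subseteq T_{A\setminus\{x_i\}}\cap Z(u_0,u_\ell)$. Whenever $|T_H\cap Y|\ge t$, the index $x_i$ is therefore a pivot of $Z(u_0,u_\ell)$. A union bound over $i$ gives

$$P_\ell\le \frac{tL\ell^2}{m}+\Pr[x_1,\dots,x_{\ell-1}\text{ are all pivots of }Z(u_0,u_\ell)].$$

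Fix $u_0$ and any $u\in S$, without conditioning on where the walk ends. By (1) and Lemma 2(iii), all of $x_1,\dots,x_{\ell-1}$ are pivots of $Z(u_0,u)$ with probability $O(m^{-9(\ell-1)/10})$. Summing over the at most $dm^a$ choices of $u$, and using $\ell\ge2a+2$, proves Step 3.

Steps 2 and 3 contradict each other for large $m$. □

### D. The Reduction

*Proof of Theorem 1.* For team $j$, put $\theta_j=K^{-1/(q_j-1)}$, which is the reciprocal of an integer. Set

$$k=dK,\qquad r=\frac{K^{s+1}}{\prod_j\theta_j}=K^{s/\beta_d}.$$

The network has one node for each label. We add $r$ communities, each with $d$ new nodes (one per role), threshold $d$ and benefit 1. Their incoming edges are drawn independently for each community, as follows.

1. Independently for each team $j$, choose a uniformly random cell, and mark each token of that cell independently with probability $\theta_j$.
2. From every label that holds a marked token, add an edge of weight 1 to the community member of the same role.

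Community members have no outgoing edges.

*YES case.* Seed the restrictions of a satisfying assignment to all $dK$ views. In every cell, the corresponding seeds hold a common token. Each community is therefore influenced with probability at least $\prod_j\theta_j$. By a Chernoff bound, $\mathrm{OPT}\ge K^{s+1}/2$ with probability $1-o(1)$.

*NO case.* Fix a set $S$ of at most $dK$ labels, a community, and a team with parameters $q,\theta$. If $S$ activates all $q$ members of this team, then each role has a label in $S$ that holds a marked token. Either two roles share a marked token, or the $q$ tokens are distinct.

Lemma 3 bounds the number of shared tokens over all cells. The number of $q$-tuples of distinct tokens that can arise is at most $(dK)^q$, because one label per role determines both the cell and the tokens. Since $\theta^{q-1}=1/K$, the whole team is activated with probability at most

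$$K^{-q}\left(\theta\binom q2dmK^{q-1}+\theta^q(dK)^q\right)=O(\theta m/K).$$

The teams are independent. The number of communities influenced by $S$ is thus binomial with mean $O\big(r\prod_j(\theta_jm/K)\big)=O(Km^s)$.

A binomial variable reaches $R$ with probability at most $2^{-R}$ when $R$ is at least six times its mean. There are at most $dK2^{6pm}$ labels, and hence $2^{O(Km)}$ choices of $S$. So, with probability $1-o(1)$, every such $S$ influences $O(Km^s)$ communities. Seeding community members affects at most $k$ further communities. Hence $\mathrm{OPT}=O(Km^s)$.

*The gap.* The two cases differ by a factor

$$\Omega\big((K/m)^s\big)=\Omega\big(r^{\beta_d(1-1/a)}\big)=\omega(r^{\beta_d-\epsilon}).$$

The instance is built in time $m^{O(1)}2^{O(pm)}$, provided we abort when Lemma 1(a) fails. Since $p=m^{-\Omega(1)}$, any polynomial in this quantity is $2^{O(M^{1-\delta})}$ for some constant $\delta>0$. All weights are 1, so $c(S)$ can be computed exactly. Running the supposed approximation algorithm twice and evaluating its outputs would decide 3SAT within this time with bounded error. This contradicts rSH. □

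## III. Benefit Estimation

Our algorithm uses the independence of the edges to separate the contributions of different seeds to one community.

**Definition 2.** *A product sum of order $q$ is an expression*

$$F(S)=\sum_i w_i\prod_{l=1}^q f_{il}(S),$$

*where $w_i\ge0$ and each $f_{il}:2^V\to[0,1]$ is monotone and submodular. Its mass is $W=\sum_iw_i$.*

Constant factors are allowed, and $F(S)\le W$ always holds.

We need two standard facts about increasing events $\mathcal E_1,\dots,\mathcal E_z$ determined by independent edges.

- **Harris [15].** They all occur with probability at least $\prod_j\Pr[\mathcal E_j]$.
- **van den Berg–Kesten [16].** They occur disjointly with probability at most $\prod_j\Pr[\mathcal E_j]$. Disjoint occurrence means that there are pairwise disjoint sets of live edges, the $j$th of which forces $\mathcal E_j$.

A *coloring* $\chi$ gives every member of each $C_i$ a color in $[h_i]=\{1,\dots,h_i\}$. For nonempty $B\subseteq[h_i]$, let $\mathcal E_{iB}(S)$ be the event that some *single* node of $S$ reaches members of $C_i$ of all the colors in $B$. Define

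$$F_\chi(S)=\sum_i b_i\sum_{\Pi}\ \prod_{B\in\Pi}\Pr[\mathcal E_{iB}(S)],$$

where $\Pi$ ranges over the at most $d^d$ partitions of $[h_i]$.

**Lemma 4.** *For all $\chi$ and $S$, we have $F_\chi(S)\le d^dc(S)$. If the colors are independent and uniform, then $\mathbb E_\chi F_\chi(S)\ge e^{-d}c(S)$.*

*Proof.* If $\mathcal E_{iB}(S)$ holds for all $B\in\Pi$, then members of all $h_i$ colors are active, so $C_i$ is influenced. The Harris inequality gives the first claim.

For the second, fix a sample graph in which $C_i$ is influenced. Its active members receive all $h_i$ colors with probability at least $h_i!/h_i^{h_i}\ge e^{-d}$.

Now fix $\chi$, and suppose that all colors of $C_i$ are active. Take a breadth-first forest of live edges rooted at $S$, and choose one active member of each color. Group the colors by the tree containing the chosen member. This gives a partition $\Pi$. The trees are edge-disjoint, so the events $\mathcal E_{iB}(S)$, $B\in\Pi$, occur disjointly. By the van den Berg–Kesten inequality, all colors are active with probability at most $\sum_\Pi\prod_{B\in\Pi}\Pr[\mathcal E_{iB}(S)]$. Averaging over $\chi$ and summing with weights $b_i$ proves the claim. □

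**Lemma 5.** *In time polynomial in the input size and $\log(1/\delta)$, one can construct a product sum $\hat F$ of order $d$ and mass at most $d^db$, whose factors are explicit coverage functions or the constant 1. With probability at least $1-\delta$,*

$$\hat F(S^*)\ge \tfrac14e^{-d}\,\mathrm{OPT}\qquad\text{and}\qquad \hat F(S)\le d^dc(S)+b/r\ \text{ for all }|S|\le k. \tag{2}$$

*Proof.* Let $\bar F$ be the average of $F_\chi$ over $N_1=O(\log(2/\delta))$ independent random colorings. By Lemma 4, $F_\chi(S^*)$ lies in $[0,d^d\,\mathrm{OPT}]$ and has mean at least $e^{-d}\,\mathrm{OPT}$. Hoeffding's inequality gives $\bar F(S^*)\ge\frac12e^{-d}\,\mathrm{OPT}$ with probability at least $1-\delta/2$. Also, $\bar F\le d^dc$ always.

Put $\eta=1/(4e^dd^{d+1}r)$ and draw $O\big(\eta^{-2}(k\log n+\log(N_1r/\delta))\big)$ sample graphs. Obtain $\hat F$ from $\bar F$ by replacing each $\Pr[\mathcal E_{iB}(S)]$ by its empirical frequency, and padding each product to $d$ factors with ones. Each frequency is a coverage function of $S$, since $\mathcal E_{iB}(S)=\bigcup_{v\in S}\mathcal E_{iB}(\{v\})$.

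By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all frequencies are accurate within $\eta$ on all sets of size at most $k$. On these sets,

$$|\hat F(S)-\bar F(S)|\le d\eta\cdot d^db=\tfrac14e^{-d}\,b/r .$$

Finally, $k\ge d$ implies $\mathrm{OPT}\ge\max_ib_i\ge b/r$. Both parts of (2) follow. □

## IV. Algorithms for Product Sums

Put $\kappa=\lfloor k/d\rfloor\ge k/(2d)$, and write $f(v\mid P)=f(P\cup\{v\})-f(P)$.

### A. Peeling

The algorithm has a target value $\lambda>0$. It greedily collects a pool $P$ that may exceed the budget. If $F(P)$ is more than half the mass, a small part of the pool reaches the target. Otherwise it splits the problem into

$$F^P(S)=\sum_iw_i\prod_l\min\{f_{il}(S),f_{il}(P)\},$$

$$F_{l,v}(S)=\sum_iw_i\,f_{il}(v\mid P)\prod_{l'\ne l}f_{il'}(S)\qquad(l\in[q],\ v\in V).$$

We regard $F^P$ as a product sum with weights $w_i\prod_lf_{il}(P)$ and factors $\min\{f_{il}(\cdot)/f_{il}(P),1\}$, dropping terms of weight zero. Truncation preserves monotonicity and submodularity, so $F^P$ has order $q$ and mass $F(P)$. Each $F_{l,v}$ has order $q-1$ and weights $w_if_{il}(v\mid P)$.

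**Algorithm 1** Peel$(F,\lambda)$

**Input** A product sum $F$ of order $q\le d$ and mass $W$, and a target $\lambda$
**Output** A seed set, or *fail*

1. If $W<2\lambda$, return *fail*.
2. If $q=0$, return $\emptyset$.
3. Set $\tau=\lfloor(W/(2\lambda))^{1/q}\rfloor$. Let $P$ consist of the first $\min(n,\tau\kappa)$ nodes chosen greedily for $g(S)=\sum_iw_i\sum_lf_{il}(S)$.
4. If $F(P)>W/2$, split $P$ into $\tau$ blocks of size at most $\kappa$, and return the union of at most $q$ blocks that maximizes $F$.
5. For each $l\in[q]$ and $v\in V$: if Peel$(F_{l,v},\lambda)$ returns a set $S$, return $S\cup\{v\}$.
6. Return Peel$(F^P,\lambda)$.

Line 5 lowers the order without increasing the mass, and line 6 at least halves the mass. There are therefore $O\big((n\log(2+W/\lambda))^d\big)$ calls. Line 4 tries at most $\tau^q\le W/\lambda$ unions.

Every factor that arises is an original factor, truncated at a single value and rescaled. Every weight is an original weight times at most $d$ values, or differences of values, of original factors. So for $F=\hat F$, the running time is polynomial in the size of $\hat F$ and in $W/\lambda$.

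**Lemma 6.** *For the pool $P$ of line 3, every $F_{l,v}$ has mass at most $qW/(\tau\kappa)$. Moreover, for every $S$,*

$$F(S)\le F^P(S)+\sum_{l=1}^q\sum_{v\in S}F_{l,v}(S). \tag{3}$$

*Proof.* The mass of $F_{l,v}$ is at most $g(v\mid P)$, which is zero if $P=V$. Otherwise, by submodularity, $g(v\mid P)$ is at most each of the $\tau\kappa$ greedy increments. These sum to at most $qW$.

For numbers $y_l\ge z_l\ge0$, telescoping gives

$$\prod_ly_l\le\prod_lz_l+\sum_l(y_l-z_l)\prod_{l'\ne l}y_{l'}.$$

Take $y_l=f_{il}(S)$ and $z_l=\min\{f_{il}(S),f_{il}(P)\}$. Then

$$y_l-z_l\le f_{il}(S\cup P)-f_{il}(P)\le\sum_{v\in S}f_{il}(v\mid P).$$

Summing with weights $w_i$ proves (3). □

For $0\le j<q$, define $\mu(q,j)=\sum_{i=1}^j\frac{j-i}{q-i}$. Then $\mu(q,0)=0$, and for $j\ge1$,

$$\mu(q,j)=1-\frac{q-j}{q-1}+\mu(q-1,j-1). \tag{4}$$

**Theorem 2.** *Let $F$ have order $q\le d$ and mass $W$.*

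*(a) If Peel$(F,\lambda)$ returns $S$, then $|S|\le q\kappa\le k$ and $F(S)\ge\lambda$.*

*(b) If it fails, then for every integer $0\le j<q$ and every $S$ with $|S|\le k$,*

$$F(S)=O\big(\lambda\,(W/\lambda)^{1-j/q}\,k^{\mu(q,j)}\big).$$

*Proof.* (a) We use induction on the recursion. Line 2 returns a set of value $W\ge2\lambda$.

In line 4, let $Q_1,\dots,Q_\tau$ be the blocks. Nonnegative submodular functions are subadditive, so $f_{il}(P)\le\sum_hf_{il}(Q_h)$. Expanding the products and using monotonicity gives

$$F(P)\le\sum_{(h_1,\dots,h_q)\in[\tau]^q}F(Q_{h_1}\cup\dots\cup Q_{h_q}).$$

Some union therefore has value at least $W/(2\tau^q)\ge\lambda$.

In line 5, $f_{il}(v\mid P)\le f_{il}(\{v\})$ implies $F_{l,v}(S)\le F(S\cup\{v\})$. The returned set has size at most $(q-1)\kappa+1\le q\kappa$. For line 6, it suffices to note that $F^P\le F$.

(b) We use induction on $j$, for all $q>j$ at once. The case $j=0$ is the bound $F(S)\le W$.

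Let $j\ge1$. Let $F=F^{(0)},F^{(1)},\dots,F^{(z)}$ be the chain of instances passed along by line 6, and let $\lambda\xi_h$ be the mass of $F^{(h)}$. Then $\xi_h\le2^{-h}\xi_0$ and $\xi_z<2$. All the calls made in line 5 along this chain have failed.

For $h<z$, we have $\xi_h\ge2$, so $\tau\ge\xi_h^{1/q}/4$. By Lemma 6, every instance created from $F^{(h)}$ in line 5 has mass at most $8d^2\lambda\,\xi_h^{(q-1)/q}/k$. Apply the induction hypothesis with $(q-1,j-1)$ to each of the at most $dk$ such instances appearing in (3). By (4),

$$F^{(h)}(S)-F^{(h+1)}(S)\le O\!\left(k\lambda\Big(\frac{\xi_h^{(q-1)/q}}{k}\Big)^{\frac{q-j}{q-1}}k^{\mu(q-1,j-1)}\right)=O\big(\lambda\,\xi_h^{1-j/q}k^{\mu(q,j)}\big).$$

Since $1-j/q\ge1/d$, the sum over $h$ is dominated by a geometric series and is $O(\lambda\xi_0^{1-j/q}k^{\mu(q,j)})$. The remaining term satisfies $F^{(z)}(S)\le\lambda\min(\xi_0,2)\le2\lambda\xi_0^{1-j/q}$. □

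### B. Enumeration for Small Budgets

The following adaptation of the BT algorithm of [1] handles small $k$.

**Lemma 7.** *For a product sum $F$ of order $d$, polynomially many evaluations of each factor suffice to find a set $S'$ with $|S'|\le k$ and $\max_{|S|\le k}F(S)=O(k^{d-1})F(S')$.*

*Proof.* For each $\mathbf v=(v_1,\dots,v_{d-1})\in V^{d-1}$, the function

$$g_{\mathbf v}(S)=\sum_iw_i\,f_{id}(S)\prod_{l<d}f_{il}(\{v_l\})$$

is nonnegative, monotone and submodular. Choose $\kappa$ nodes greedily for it. Their value is at least $1-1/e$ times that of any $\kappa$ nodes [19]. By subadditivity, it is at least $(1-1/e)/(2d)$ times that of any $k$ nodes.

Adding $v_1,\dots,v_{d-1}$ gives a set of size at most $\kappa+d-1\le k$, whose $F$-value is at least the greedy value. Let $S'$ be the best of these sets. For nonempty $S$, subadditivity gives $F(S)\le\sum_{\mathbf v\in S^{d-1}}g_{\mathbf v}(S)$, which proves the bound. □

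## V. Algorithmic Framework for IMC

We now combine peeling and enumeration with direct seeding.

**Algorithm 2** Approximation for $\mathrm{IMC}_d$

**Input** An instance of $\mathrm{IMC}_d$ and $\delta\in(0,1)$
**Output** A set of at most $k$ seeds

1. Form $S_0$ by taking $h_i$ members from each of the $\min(\kappa,r)$ communities of largest benefit. If $k\ge r$, return $S_0$.
2. Construct $\hat F$ by Lemma 5, and set $\lambda_0=b\kappa/r$.
3. Run Peel$(\hat F,\lambda)$ for $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$ until it first fails, at a value $\lambda^*$.
4. Among the sets returned in line 3 and the set given by Lemma 7 for $\hat F$, let $S_1$ maximize $\hat F$.
5. Return $S_1$ if $\hat F(S_1)\ge2\lambda_0$. Otherwise return $S_0$.

**Theorem 3.** *For fixed $d\ge2$, Algorithm 2 runs in time polynomial in the input size and $\log(1/\delta)$. With probability at least $1-\delta$, it returns an $O(r^{\alpha_d})$-approximation to $\mathrm{IMC}_d$.*

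*Proof.* If $k\ge r$, then $c(S_0)\ge b/(2d)\ge\mathrm{OPT}/(2d)$. So assume $k<r$. Then $c(S_0)\ge\lambda_0\ge b/r$, and the mass $W$ of $\hat F$ satisfies $W/\lambda_0=O(r/k)$. Peel fails once $2\lambda>W$, so line 3 has $O(\log r)$ rounds and the running time is polynomial.

Assume (2), and put $\Lambda=\max\{\lambda_0,\hat F(S_1)\}$. If $S_1$ is returned, then

$$c(S_1)\ge\frac{\hat F(S_1)-b/r}{d^d}\ge\frac{\Lambda}{2d^d}.$$

Otherwise $c(S_0)\ge\Lambda/2$. In both cases the output has benefit $\Omega(\Lambda)$.

Either $\lambda^*=\lambda_0$ or the run with target $\lambda^*/2$ succeeded. Hence $\lambda_0\le\lambda^*\le2\Lambda$. By (2), Theorem 2(b) and Lemma 7, we have $\mathrm{OPT}=O(\Lambda\rho_j)$ for every $1\le j\le d$, where

$$\rho_j=(r/k)^{1-j/d}k^{\mu(d,j)}\quad(j<d),\qquad\rho_d=k^{d-1}.$$

It remains to show that $\min_j\rho_j\le r^{\alpha_d}$. Write each term of $\mu(d,j)$ as $1-\frac{d-j}{d-i}$, and note that the term $i=j$ is zero. For $1\le j<d$, this gives

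$$\rho_j=k^{j}\big(r/k^{D_j}\big)^{1-j/d}=k^{j-1}\big(r/k^{D_{j-1}}\big)^{1-j/d}.$$

Let $u=\log_rk\in(0,1)$, and recall that $D_0=1$. The quantity $\log_r\rho_j$ is affine in $u$. It equals $j/D_j$ at $u=1/D_j$, and $(j-1)/D_{j-1}$ at $u=1/D_{j-1}$. It is therefore at most $\alpha_d$ on the interval $[1/D_j,1/D_{j-1}]$.

These intervals cover $[1/D_{d-1},1]$. For smaller $u$, we have $\log_r\rho_d\le(d-1)/D_{d-1}\le\alpha_d$. □

For $d=2$, the proof gives the ratio $O(\min\{k,\sqrt{r/k}\})$ when $k<r$. The corresponding bound in [1] is $O(\min\{k,r/k\})$.

**Corollary 1.** *Let $\alpha_d^*$ be the infimum of all $\alpha$ for which $\mathrm{IMC}_d$ has a randomized polynomial-time $O(r^\alpha)$-approximation. Under rSH, $\alpha_2^*=1/3$, $\alpha_3^*=2/5$ and, as $d\to\infty$,*

$$1-\frac{2+o(1)}{\sqrt d}\le\alpha_d^*\le1-\frac{\sqrt2-o(1)}{\sqrt d}.$$

*Proof.* Theorems 1 and 3 give $\beta_d\le\alpha_d^*\le\alpha_d$. Direct evaluation gives $\alpha_2=\beta_2=1/3$ and $\alpha_3=\beta_3=2/5$.

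For every $1\le s<d$,

$$\frac{D_s}{s}=1+\frac1s+\frac1s\sum_{i=1}^s\frac i{d-i}\ge1+\frac1s+\frac s{2d}\ge1+\sqrt{2/d}.$$

Thus $\alpha_d\le1/(1+\sqrt{2/d})$.

For $d\ge4$, take $s=\lfloor\sqrt d\rfloor$ and split $d$ into $s$ parts of size at least $s$. This gives $1/\beta_d\le1+\frac1s+\frac1{s-1}$. □

## VI. Conclusion

For Independent Cascade with thresholds at most $d$ and $k\ge d$, we lowered the approximation exponent of IMC for every fixed $d\ge2$. Under rSH, the new exponents $1/3$ and $2/5$ are optimal for $d=2$ and $d=3$, and the optimal exponent approaches 1 at rate $\Theta(1/\sqrt d)$.

The algorithm relies on the independence of the edges, so we claim no better ratio for the MAXR problem of [1] on an arbitrary collection of samples. The degree of its running time grows with $d$, and we have not evaluated it experimentally. The first undetermined exponent is at $d=4$, where our bounds are $3/7$ and $6/13$.

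## References

[1] L. N. Nguyen, K. Zhou, and M. T. Thai, "Influence maximization at community level: A new challenge with non-submodularity," in *ICDCS*, 2019, pp. 327–337.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *KDD*, 2003.

[3] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, "ETH is dead, long live SH," arXiv:2611.02650, 2026.

[4] R. E. Stearns and H. B. Hunt III, "Power indices and easier hard problems," *Math. Systems Theory*, vol. 23, 1990.

[5] J. Zhu, S. Ghosh, and W. Wu, "Group influence maximization problem in social networks," *IEEE Trans. Comput. Social Systems*, vol. 6, no. 6, 2019.

[6] P. N. H. Pham, C. V. Pham, H. V. Duong, T. T. Nguyen, and M. T. Thai, "Groups influence with minimum cost in social networks," arXiv:2109.08860, 2021.

[7] P. Manurangsi, "Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph," in *STOC*, 2017.

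[8] I. Dinur and P. Manurangsi, "ETH-hardness of approximating 2-CSPs and directed Steiner network," arXiv:1805.03867, 2018.

[9] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," in *CCC*, 2014.

[10] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Math. Soc.*, vol. 35, 1960.

[11] P. Berman and G. Schnitger, "On the complexity of approximating the independent set problem," *Inform. and Comput.*, vol. 96, 1992.

[12] M. Charikar, M. Hajiaghayi, and H. Karloff, "Improved approximation algorithms for label cover problems," *Algorithmica*, vol. 61, 2011.

[13] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan, "Detecting high log-densities: An $O(n^{1/4})$ approximation for densest k-subgraph," in *STOC*, 2010.

[14] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.

[15] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

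[16] J. van den Berg and H. Kesten, "Inequalities with applications to percolation and reliability," *J. Appl. Probab.*, vol. 22, 1985.

[17] E. Abbe, S. Kulkarni, and E. J. Lee, "Nonbacktracking bounds on the influence in independent cascade models," arXiv:1706.05295, 2017.

[18] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[19] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Math. Programming*, vol. 14, 1978.
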